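# BACK: Constant-Factor Incentive Mechanisms for Federated Learning with Budgeted Requesters and Incompatible Workers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated learning (FL), several requesters may hire from one pool of workers with private costs. Each requester has its own budget and may use only a limited number of workers from each group. Liu et al. (INFOCOM 2025) introduced this model, with public budgets and reputations and with every cost at most the smallest budget. Their randomized mechanism approximates the optimal total reputation within a factor that can grow linearly in the number of requesters and logarithmically in the spread of reputations. We remove both dependences in the same model. We give a deterministic $(10/3+\epsilon)$-approximation and a randomized $(3+\epsilon)$-approximation. When the group limits do not bind, the randomized ratio becomes $2+\epsilon$, which is optimal up to $\epsilon$ among universally truthful mechanisms. For equal reputations and arbitrary limits, we give a deterministic mechanism with the optimal ratio 2. All mechanisms are individually rational, truthful and budget feasible for every outcome of their random choices. They run in time polynomial in the input length and $1/\epsilon$.

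## I. Introduction

Federated learning lets a requester train a model on data that stays with the workers. Training is costly, and a worker's cost is known only to that worker. A platform must therefore choose workers and payments so that honest bidding is a best strategy and no budget is exceeded.

Liu, Chan, Li, Zeng, Fu and Wu [1] formulated the CARE problem, which has $m$ requesters and groups of incompatible workers. Requester $j$ may hire at most $\tau_{lj}$ workers of group $G_l$, for instance because they share a communication channel. For separate budgets, their mechanism CARE-NO has expected approximation ratio $(2\alpha+1)\sigma\gamma$, where $\sigma>1$ is a parameter and

$$\alpha=\min\Big\{m,\ \max_{l,j}\big\lceil |G_l|/\tau_{lj}\big\rceil\Big\},\qquad \gamma=\big\lceil\log_\sigma (v_{\max}/v_{\min})\big\rceil .$$

Here $v_{\max}$ and $v_{\min}$ are the largest and smallest reputations. CARE-NO samples one class of workers with similar reputations and runs PEA, a $(2\alpha+1)$-approximation for equal reputations. We know of no better guarantees for this setting.

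**Our Goal and Contributions.** We seek ratios that are small absolute constants. There are three obstacles. *1) Unequal purchasing power:* group limits can force one requester to stop at a much higher price than another. *2) Shared spare workers:* many requesters may rely on the same replacement, so they cannot decide separately whether a price cut is safe. *3) Indivisible payments:* each winner must be paid in full by the one requester that employs it.

Under the assumptions of [1], restated in Section III, we obtain the following.

- For equal reputations, the group price auction (GPA) achieves the optimal ratio 2.
- For general reputations, the Balance-And-ClocK mechanism (BACK) lowers a common unit price while the requesters can jointly absorb the loss of any one worker. A balancing procedure identifies which requesters must stop.
- We bound the optimum by a sum of charges, one per requester. Two hiring rules control these charges, giving the deterministic BACK-D and the randomized BACK-R.

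| Separate budgets | Liu et al. [1] | This paper | Lower bound [3] |
|---|---|---|---|
| General, deterministic | none | $10/3+\epsilon$ | $1+\sqrt2$ |
| General, randomized | $(2\alpha+1)\sigma\gamma$ | $3+\epsilon$ | 2 |
| Non-binding limits ($\alpha=1$), randomized | $3\sigma\gamma$ | $2+\epsilon$ | 2 |
| Equal reputations, deterministic | $2\alpha+1$ | 2 | 2 |

Section II discusses earlier work, and Section III defines the problem. Sections IV and V treat pooled and separate budgets. Section VI concludes.

## II. Related Work

**Procurement with Several Requesters.** The closest work is [1]. Wu, Liu and Li [7] give a randomized constant approximation for several budgeted buyers who may also misreport their budgets, and Liu et al. [8] study related crowdsensing markets. Neither paper has compatibility constraints.

**Budget Feasible Mechanisms.** Singer [2] introduced the single-buyer problem. For additive values, Chen, Gravin and Lu [3] proved lower bounds of $1+\sqrt2$ for deterministic mechanisms and 2 for universally truthful ones. Gravin, Jin, Lu and Zhang [4] achieved ratios 3 and 2, respectively. Leonardi et al. [5] obtained ratio 4 under a matroid constraint, and Han and Lu [6] obtained 3.796 for monotone submodular values. These mechanisms bound only the total payment, so they do not enforce separate budgets.

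**Borrowed Ideas.** Our mechanisms are descending clock auctions [9], a format used for budget feasibility by Balkanski et al. [10]. From [4] we take the plan of pruning and then posting prices, and the Lagrangian bound on the optimum. The price distribution in BACK-R generalizes theirs. GPA adjusts prices along alternating paths in the style of [11]. The balancing procedure combines exchanges of the kind used in fair division [12] with the monotone distance argument of [13].

## III. System Model and Problem Definition

### A. System Model

Requesters announce tasks and budgets, and workers submit bids. The platform assigns each winner to one requester. The winner trains that requester's model and is paid by it.

### B. Problem Definition

There are $n$ workers, partitioned into groups $G_1,\dots,G_L$. Worker $i$ has a public reputation $v_i>0$, a private cost $c_i$ and a bid $b_i$. Requester $j\le m$ has a public budget $B_j>0$. As in [1], no cost exceeds any budget, so costs and bids lie in $[0,B_{\min}]$. We write $v(X)=\sum_{i\in X}v_i$, and likewise for other quantities. "Heavier" means of larger reputation.

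**Compatibility Constraints:** A set $X$ is *$j$-compatible* if $|X\cap G_l|\le\tau_{lj}$ for all $l$. We may assume $\tau_{lj}\le|G_l|$, and we delete groups that no requester can use. The limits are *non-binding* if $\tau_{lj}=|G_l|$ for all $l,j$. Let $f_j(X)$ be the largest reputation of a $j$-compatible subset of $X$. An *assignment* gives the requesters disjoint compatible sets.

**The Objective:** In the *non-cooperative* setting, requester $j$ pays its own workers at most $B_j$ in total. In the *cooperative* setting, the sum of all payments is at most $\sum_jB_j$. Losers are paid nothing. $OPT$ is the largest total reputation of an assignment that is budget feasible when workers are paid their costs. A mechanism obtaining reputation $ALG$ is a $\beta$-approximation if $OPT\le\beta\,\mathbb E[ALG]$ on every instance.

**Incentives:** A mechanism is *truthful* if bidding $c_i$ is a dominant strategy, and *individually rational* if this bid gives nonnegative utility. For randomized mechanisms, we require these properties and budget feasibility for every outcome of the random choices (universal truthfulness). Drawing a uniform random number counts as one step.

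A *clock mechanism* offers each worker nonincreasing prices and pays each winner its last price. It uses a bid only to decide when that worker drops out. A worker drops out only at a price at most its bid, and never stays at a price below its bid. Ties are broken by index. The next fact is standard [9].

**Lemma 1.** *Every clock mechanism is truthful and individually rational.*

*Proof.* Fix the random choices and the other bids, and consider the run in which worker $i$ never drops out. The run with any bid $b_i$ agrees with it until $i$ drops out. If $i$ loses in this reference run, it always loses. Otherwise it wins there at some price $p$. It then wins if $b_i<p$, loses if $b_i>p$, and is paid $p$ whenever it wins. ∎

We also recall the lower bound, to show that it applies to our special cases.

**Proposition 1 ([3]).** *No truthful, individually rational, budget feasible mechanism has ratio below 2. This holds even for randomized mechanisms, one requester, equal reputations and non-binding limits.*

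*Proof.* Take budget 1 and two workers of reputation 1. A deterministic truthful mechanism pays each winner a threshold that depends only on the other bid. If it hires both workers at costs $(x,1-x)$, the thresholds are exactly $x$ and $1-x$. If this happens for two values $x<x'$, then at $(x,1-x')$ it pays $x'+1-x>1$. So among $k$ profiles of this form, it hires both workers in at most one. Every distribution over such mechanisms therefore obtains at most $1+1/k$ on some profile with $OPT=2$. ∎

## IV. The Cooperative Budget Setting

A set of workers can be assigned exactly when it has at most $\sum_j\tau_{lj}$ members in each group $G_l$. The cooperative setting is thus the one-requester case of the non-cooperative setting, with these limits and budget $\sum_jB_j$. Theorem 2 below gives the following, in place of the ratio $2+v_{\max}/v_{\min}$ of CARE-CO [1].

**Corollary 1.** *For every $\epsilon>0$, the cooperative setting has a deterministic, truthful, individually rational and budget feasible $(10/3+\epsilon)$-approximation, with running time polynomial in the input length and $1/\epsilon$.*

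## V. The Non-cooperative Budget Setting

Section V-A treats equal reputations. Section V-B develops the framework for general reputations, and Sections V-C and V-D give its two hiring rules.

### A. Design of GPA

Suppose that all reputations equal 1. GPA keeps a price $q_l$ for each group. Requester $j$ holds $y_{lj}\le\tau_{lj}$ *seats* in group $l$, and each group has as many active workers as seats.

Requester $j$ is *over budget* if $\sum_ly_{lj}q_l>B_j$. Its *floor* is then the unique $\pi_j$ with

$$\sum_l y_{lj}\min\{q_l,\pi_j\}=B_j .$$

Let $Q$ be the highest price of a seat of $j$. Among the groups of price $Q$, draw an arc $l\to l'$ if some requester $g$ has $y_{lg}<\tau_{lg}$ and $y_{l'g}>0$. Such a requester could move a seat from $l'$ to $l$. Let $X_j$ consist of the groups of price $Q$ in which $j$ has a seat, together with all groups reachable from them.

**Algorithm 1: GPA**

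1. Fix $M>B_{\max}$ and put $\tau_l=\sum_j\tau_{lj}$. Pad each group with placeholders bidding $M$ until it has more than $\tau_l$ members. Lower $q_l$ from $M$ until $\tau_l$ members remain. Set $y_{lj}=\tau_{lj}$.
2. While someone is over budget, run a *phase* for the over-budget requester $j$ of least floor:
   - Lower the prices in $X_j$ together, recomputing $X_j$ whenever they meet another group's price.
   - End the phase as soon as $j$ is within budget.
   - If one worker drops out before that, take a simple path to its group from a group where $j$ has a seat of the current price $Q$. Delete that seat, move one seat along each arc as described above, and end the phase.
3. Assign the active workers to the seats and pay them their group prices.

**Theorem 1.** *For equal reputations and arbitrary limits, GPA is deterministic, truthful, individually rational and budget feasible. It runs in polynomial time and is a 2-approximation, which is optimal.*

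*Proof.* (1) *Incentives and budgets.* GPA is a clock mechanism, and it ends only when everyone is within budget. No placeholder wins, since its price would be $M$.

(2) *Seats are cheapest.* We claim that, throughout,

$$y_{lg}<\tau_{lg}\ \text{ and }\ y_{l'g}>0\quad\Longrightarrow\quad q_{l'}\le q_l. \tag{1}$$

This is vacuous after Step 1. Lowering prices preserves it, because $X_j$ is closed under arcs and is recomputed when prices meet. When a worker drops out, every requester whose seats change has all its seats at prices at most $Q$ and all its spare capacity at prices at least $Q$. Only seats of price $Q$ change, so (1) still holds.

(3) *Running time.* No requester's spending ever increases. Each phase therefore removes a worker or placeholder, or brings a requester within budget for good. Within a phase $X_j$ only grows, so it is recomputed at most $L$ times.

(4) *Floors do not decrease.* Consider a phase with floor $\pi$. While the moving price is at least $\pi$, no value $\min\{q_l,\pi\}$ changes. If it reaches $\pi$, then $j$ is within budget and the phase ends. So any worker who drops out in the phase has cost strictly above $\pi$.

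Every over-budget requester $g$ starts the phase with $\sum_ly_{lg}\min\{q_l,\pi\}\le B_g$, and this sum does not increase. The next phase thus has floor at least $\pi$.

(5) *Approximation.* Suppose $j$ ends with $k$ seats, and let $O$ be a $j$-compatible set of $k+1$ losers. We show that $c(O)>B_j$.

Since $O$ exists, $j$ has lost a seat. Consider the moment just before its last loss, with prices $q$ and floor $\pi$. Its $k+1$ seats cost more than $B_j$ at the prices $q_l$, and exactly $B_j$ at the prices $\min\{q_l,\pi\}$. By (1), they are a cheapest choice of $k+1$ seats under both price vectors.

A loser in $G_l$ either left earlier and has cost at least $q_l$, or leaves from now on and has cost above $\pi$ by part (4). Its cost is therefore at least $\min\{q_l,\pi\}$, and strictly larger if $q_l>\pi$. If $O$ meets a group with $q_l>\pi$, the capped prices give $c(O)>B_j$. Otherwise the uncapped prices do.

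An optimal assignment thus gives each requester at most as many losers as GPA gives it winners. It also uses at most $ALG$ winners in total, so $OPT\le2\,ALG$. Optimality follows from Proposition 1. ∎

### B. Design of BACK

BACK offers every worker in a *pool* $U$ the price $rv_i$, where the unit price $r$ decreases. At unit price $r$, requester $j$ can afford reputation $B_j/r$. Before lowering $r$, BACK checks that the requesters could each keep a fixed fraction of this amount after losing any one worker. Fix $0<\epsilon\le1$.

**Lemma 2 (Balancing).** *Let $A$ be a set of requesters with targets $d_j>0$. Suppose we are given an assignment within $U$ in which each $j\in A$ has reputation at least $d_j/(1+\epsilon)$. In polynomial time, we can find one of the following.*

*(a) An assignment within $U$ that meets all targets, and one within $U-k$ that does so for each $k\in U$.*

*(b) A* block*. This is a nonempty set $J\subseteq A$ and a partition of $U$ into a set $Z$, single workers $a_j$ and $j$-compatible sets $W_j$, for $j\in J$. With $N_j=W_j\cup Z$, it satisfies:*

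- *(B1) $f_j(N_j)<d_j$ for each $j\in J$.*
- *(B2) For each $j\in J$, some set $H_j$ with $a_j\in H_j\subseteq W_j+a_j$ is a heaviest $j$-compatible subset of $N_j+a_j$, and $v(H_j)\ge d_j/(1+\epsilon)$.*
- *(B3) The requesters in $A\setminus J$ have an assignment within $Z$ that meets their targets.*

*Proof.* *The exchange procedure.* Given an assignment $(H_j)$, pad each $H_j$ with blanks of reputation 0, so that it has exactly $\tau_{lj}$ entries in group $l$. Give the unassigned workers to a fictitious requester 0 with target 0.

Call $j$ *short* if $v(H_j)<d_j$. For $g\ne j$, draw an arc $g\to j$ if there are entries $i\in H_g$ and $i'\in H_j$ of the same group with $v_i<v_{i'}$. Let $\operatorname{dist}$ be the distance from the set of short requesters. Exchange such a pair whenever

$$\operatorname{dist}(j)=\operatorname{dist}(g)+1<\infty\quad\text{and}\quad v(H_j)-v_{i'}+v_i\ge d_j .$$

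*Termination.* An exchange makes nobody newly short. Apart from arcs between $g$ and $j$, it creates only two kinds of arcs.

- An arc may enter $g$ because of $i'$. Its tail previously had an arc to $j$, and so had distance at least $\operatorname{dist}(g)$.
- An arc may leave $j$ because of $i$. Its head previously had an arc from $g$, and so had distance at most $\operatorname{dist}(j)$.

Hence distances never decrease, and they change $O(m^2)$ times. Let the rank of an entry be the number of distinct smaller reputations. Sum, over the entries of reachable requesters, the rank times the holder's distance. This sum is a polynomially bounded nonnegative integer, and every exchange that preserves the distances reduces it. The procedure therefore takes polynomial time.

*The final state.* Suppose someone is still short, and let $J$ be the set of reachable requesters. Then $0\notin J$, since an exchange with its predecessor on a shortest path would be allowed. Let $Z$ be the set of workers held outside $J$. Nobody outside $J$ is short, which gives (B3).

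No arc leaves $J$. So a worker of $Z$ is no heavier than any entry of its group held in $J$. In particular, $H_j$ is a heaviest $j$-compatible subset of $H_j\cup Z$ for each $j\in J$.

If $j\in J$ is not short, take the pair $i,i'$ that defines the last arc of a shortest path to $j$. Put $a_j=i'$ and $W_j=H_j-i'$, omitting blanks. Every worker of $Z$ in this group has reputation at most $v_i$, and the exchange was not allowed. Therefore

$$f_j(N_j)\le v(H_j)-v_{i'}+v_i<d_j ,$$

and (B1) and (B2) hold for $j$. It remains to handle the short requesters.

*First call.* Run the procedure on the given assignment. A requester that is short at the end has only gained reputation. For each such $j$, choose any worker $a_j\in H_j$ and put $W_j=H_j-a_j$. Then $f_j(N_j)\le v(H_j)<d_j$, and we have a block.

*Further calls.* Suppose the first call meets all targets. For each $k\in U$, start from its output, replace $k$ by a blank and run the procedure again. If all these calls meet the targets, we have (a).

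Otherwise some call ends with a single short requester $g$, the former holder of $k$. Let $W_g$ be its final set and put $a_g=k$. Then $f_g(N_g)=v(W_g)<d_g$. Entries of $g$ were only replaced by heavier ones. Putting $k$ back in its old position therefore gives reputation at least $d_g$.

Let $H_g$ be a heaviest $g$-compatible subset of $W_g+k$. It has reputation at least $d_g$, so it contains $k$. It is also heaviest in $N_g+k$, since no worker of $Z$ is heavier than a final entry of $g$ in the same group. This again gives a block. ∎

We will use the following consequence of (B2).

**(B4)** A worker of $N_j\setminus H_j$ is no heavier than any member of $H_j$ in its group, and $H_j$ fills the limit of that group. Hence every $j$-compatible subset of $N_j\setminus H_j$ maps injectively into $H_j$, preserving groups and never decreasing reputation.

**The framework.** A requester is *open* until it appears in a block. It then follows a *hiring rule* with at most two steps.

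- The first step takes some members of $H_j$, including $a_j$, out of the pool. It may set an *appointment* at a positive unit price no larger than the current one.
- The second step is run at the appointment and takes at most one further worker out of the pool.

**Algorithm 2: BACK, with parameter $\theta\in(0,1]$**

1. Add a group of $m$ dummy workers with cost 0 and reputation $\eta=\epsilon v_{\min}/m$, and give it limit $m$ for every requester. Let $U$ contain all workers, and set $r=B_{\max}/\eta$.
2. While a requester is open or an appointment is pending, apply Lemma 2 to the open requesters with $d_j=\theta B_j/r$. Then perform the first applicable action:
   - If there is a block $J$, record $r_j=r$, $K_j=B_j/r$, $a_j$, $H_j$ and $N_j$ for each $j\in J$, and run the first steps of these requesters.
   - If an appointment equals $r$, run the second step of one such requester.
   - Otherwise lower $r$. Stop when one pool worker drops out or an appointment is reached. If a requester is open, also stop when $r$ has fallen by the factor $1+\epsilon$.
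3. Discard the dummy workers.

The hypothesis of Lemma 2 holds initially, with one dummy per requester. After a block it holds by (B3). After the other actions it holds by (a), since at most one worker leaves and $r$ falls by a factor of at most $1+\epsilon$.

While a requester is open, this hypothesis forces $r\ge\theta B_{\min}/((1+\epsilon)v(U))$. So the number of full price reductions is polynomial in the input length and $1/\epsilon$, and there are $O(n+m)$ other iterations. Under the rules below, each iteration adds only polynomially many bits to $r$. Thus BACK runs in polynomial time.

**The charges.** Let $e_i$ be the unit price at which worker $i$ leaves the pool, with $e_i=0$ if it never does. Let $R_j$ be the set of workers that $j$ takes out of the pool, whether or not it hires them. Put $h_i=v_i-c_i/e_i$ for $i\in\bigcup_jR_j$, and $h_i=0$ for all other workers. Under truthful bidding,

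$$0\le h_i\le v_i\quad\text{and}\quad c_i\ge e_i(v_i-h_i). \tag{2}$$

Define

$$U_j(t)=\{i:e_i<tr_j\},\qquad I_j=\int_0^1f_j\big(N_j\cap U_j(t)\big)\,dt,\qquad \Gamma_j=K_j+h(R_j)+I_j .$$

**Lemma 3.** *In every run with truthful bids, $OPT\le\sum_j\Gamma_j$.*

*Proof.* Let $(O_j)$ be optimal. Since $c(O_j)\le B_j=r_jK_j$,

$$OPT\le\sum_j\Big(K_j+\sum_{i\in O_j}(v_i-c_i/r_j)\Big).$$

By (2), $v_i-c_i/r_j\le h_i+v_i(1-e_i/r_j)^+$. The sets $O_j$ are disjoint, so the terms $h_i$ sum to at most $\sum_jh(R_j)$.

We bound the remaining terms one block $J$ at a time. Its members share the same $r_j$. A worker with a positive term was in the pool when the block formed. It is not one of the block's workers $a_j$, since these leave at price $r_j$.

Reassign these workers within $J$ as follows. Give those in $W_j$ to $j$, and put those in $Z$ into the remaining capacity. This is possible because each $W_j$ is $j$-compatible and at most $\sum_{j\in J}\tau_{lj}$ of the workers belong to group $l$. The sum is unchanged, and each $j$ now has a $j$-compatible set $O'_j\subseteq N_j$. Finally,

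$$\sum_{i\in O'_j}v_i(1-e_i/r_j)^+=\int_0^1v\big(O'_j\cap U_j(t)\big)\,dt\le I_j .\qquad∎$$

Let $V_j$ be the reputation hired by $j$, including dummies. Suppose a hiring rule guarantees, for a constant $\beta$,

$$\mathbb E[\Gamma_j]\le\beta(1+\epsilon)\,\mathbb E[V_j]\quad\text{for all }j. \tag{3}$$

Then $OPT\le\beta(1+\epsilon)(\mathbb E[ALG]+\epsilon v_{\min})$. Either $OPT=0$ or $OPT\ge v_{\min}$, so for small $\epsilon$ the ratio is $\beta+O(\epsilon)$. Rescaling $\epsilon$ gives $\beta+\epsilon$.

We now fix a requester $j$ and drop its index from $K,a,H,N,R,I,\Gamma$ and $V$. Put $T=H-a$, so that $T\subseteq N$. The *list price* of $i\in H$ is $r_jv_i$.

At the appointment, the *backup* for $k\in H$ is a heaviest worker of $N\cap U$ in the group of $k$. Its reputation is denoted $w_k$. If there is no such worker, then $w_k=0$ and hiring the backup means doing nothing. A backup is hired at its current pool price.

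### C. Design of BACK-D

Set $\theta=3/4$. Start with $P=\{a\}$. Add the members of $T$ from lightest to heaviest, as long as the total stays at most $K$. Put $x=v(P)$.

**Case 1: $P=H$ or $x\ge K$.** Hire $P$ at list prices. The only exception is $x>K$, where $P=\{a\}$ and $a$ is paid $B_j$.

In the other cases, every member of $H\setminus P$ has reputation above $K-x>0$. Let $u$ be a heaviest one, and put

$$y=v_u,\qquad t^*=(K-x)/y\in(0,1).$$

The appointment is at unit price $t^*r_j$.

**Case 2: $x\ge 9K/16$.** Hire $P$ at list prices and leave the rest of $H$ in the pool. At the appointment, hire the backup for $u$, which may be $u$ itself.

**Case 3: $x<9K/16$.** Each member of $H\setminus P$ has reputation above $7K/16$, while $v(T)<3K/4$ by (B1). Hence $H=P+u$. Take all of $H$ out of the pool, and put $\delta=x+y-K>0$.

At the appointment, choose $k\in\{a,u\}$ to minimize $v_k-w_k$. Hire $H-k$ at list prices and offer $k$ the remaining budget $r_j(v_k-\delta)$. If $k$ refuses, hire its backup.

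**Theorem 2.** *In the non-cooperative model of Section III, for every $\epsilon>0$, BACK-D is a deterministic, truthful, individually rational and budget feasible $(10/3+\epsilon)$-approximation. It runs in time polynomial in the input length and $1/\epsilon$.*

*Proof.* (1) *Incentives and compatibility.* Prices never increase, and the price $B_j$ in Case 1 is at least every bid. So Lemma 1 applies. Each hired set is a subset of $H$ with at most one member replaced within its group, so it is compatible.

(2) *Budget feasibility.* Case 1 is immediate. By (B4) and the choice of $u$, we have $w_u\le y$. The backup for $u$ thus costs at most $t^*r_jy=r_j(K-x)$, which is the money left after hiring $P$. The set $T$ with the backup for $a$ is a compatible subset of $N$, so it is affordable by (B1).

(3) *Approximation.* We verify inequality (3) with $\beta=10/3$. Hired workers contribute at most $V$ to $h(R)$. By (B1), the integrand of $I$ is always at most $3K/4$.

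*Case 1.* If $P=H$, then (B2) gives $K\le\frac43(1+\epsilon)V$ and $I\le V$. If $x\ge K$, then $K+I\le\frac74V$. Both bounds suffice.

*Case 2.* For $t\le t^*$, all workers of $U_j(t)$ were in the pool at the appointment. We claim that every compatible $O\subseteq N\cap U_j(t)$ satisfies

$$v(O)\le\tfrac34K-y+w_u .$$

If $u\in O$, then $w_u=y$ and the claim follows from (B1). Otherwise add $u$ to $O$, removing one worker of its group if necessary. The removed worker has reputation at most $w_u$, and (B1) applies to the resulting set. This proves the claim. Since $V=x+w_u$ and $K\le16x/9$,

$$\Gamma-V\le K+\tfrac34K-t^*(y-w_u)=x+\tfrac34K+t^*w_u\le\tfrac73V .$$

*Case 3.* If $k$ accepts, then $V>K$ and $\Gamma-V\le\frac74K$, which suffices.

Suppose $k$ refuses, so that $h_k<\delta$. Put $F=x+y$ and $\mu=v_k-w_k$. Since $\mu\le\min\{x,y\}$, we have $V=F-\mu\ge\max\{x,y\}$.

For $t\le t^*$, apply (B4) to a compatible subset of $N\cap U_j(t)$. The workers mapped to $a$ and $u$ have reputations at most $w_a$ and $w_u$. So the integrand is at most $F-2\mu$, and

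$$\Gamma-V\le K+\delta+(1-t^*)\tfrac34K+t^*(F-2\mu)=2V+E,$$

where

$$E=(1-t^*)\big(\tfrac34K-F+2\mu\big)\le(1-t^*)\big(\tfrac34K-|x-y|\big).$$

It remains to show that $E\le\max\{x,y\}/3$. Scale so that $K=1$. Then $x<9/16$, $y<3/4$ and $x+y>1$.

If $y\ge x$, then

$$E\le\frac{(x+y-1)(\frac34+x-y)}{y}\le\frac{(y-\frac7{16})(\frac{21}{16}-y)}{y}=\frac y3-\frac{4}{3y}\Big(y-\frac{21}{32}\Big)^2\le\frac y3 .$$

If $y<x$, then $x>1/2$ and $t^*>(1-x)/x>7/9$. Hence $E\le\frac29\cdot\frac34=\frac16<x/3$. ∎

### D. Design of BACK-R

Set $\theta=1$. Let $\kappa=2$ if the limits are non-binding, and $\kappa=3$ otherwise.

The first step takes all of $H$ out of the pool. If $v(H)\le K$, hire $H$ at list prices. If $H=\{a\}$ and $v_a>K$, hire $a$ at price $B_j$. Otherwise set the appointment at $r_j$.

At the appointment, put

$$x=v_a,\quad y=v(T),\quad w=w_a,\quad \delta=x+y-K,\quad D=\min\{\delta,y\},\quad \xi=\delta-D=(x-K)^+ .$$

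By (B1), $y+w<K$, so $0<D\le\delta<x-w$. Define

$$\Lambda_a=\kappa x-(\kappa-1)w,\qquad \Lambda_T=\kappa y,\qquad p_*=\frac{D}{\min\{\Lambda_a,\Lambda_T\}}\le\frac1\kappa,$$

$$(p_0,p_1)=\begin{cases}\big(\frac1\kappa-p_*,\ 1-\frac1\kappa\big)&\text{if }\Lambda_a\le\Lambda_T,\\[2pt] \big(\frac1\kappa,\ 1-\frac1\kappa-p_*\big)&\text{otherwise.}\end{cases}$$

The numbers $p_0,p_1,p_*$ are nonnegative and sum to 1. They satisfy

$$\Lambda_a\big(\tfrac1\kappa-p_0\big)+\Lambda_T\big(1-\tfrac1\kappa-p_1\big)=D. \tag{4}$$

Draw a fresh random variable $X$. It equals 0 with probability $p_0$, equals 1 with probability $p_1$, and is uniform on $[0,1]$ otherwise. Offer

$$r_j(x-\xi-XD)\ \text{ to }a,\qquad r_jv_i\big(1-(1-X)D/y\big)\ \text{ to each }i\in T .$$

Hire everyone who accepts. If $a$ refuses, hire its backup.

**Theorem 3.** *In the non-cooperative model of Section III, for every $\epsilon>0$, BACK-R is truthful, individually rational and budget feasible for every outcome of its random choices. It runs in time polynomial in the input length and $1/\epsilon$. Its ratio is $3+\epsilon$ in general and $2+\epsilon$ when the limits are non-binding.*

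*Proof.* (1) *Incentives and feasibility.* No offer exceeds the list price, so Lemma 1 applies. The offers sum to $r_jK=B_j$. The offer to $a$ is at least $r_j(x-\delta)>r_jw$, so it covers the backup. Compatibility follows as in Theorem 2.

(2) *Approximation.* We verify inequality (3) with $\beta=\kappa$. With non-binding limits, (B2) gives $N\subseteq H$, and hence $I=0$. In general, (B4) gives $I\le v(H)$. So if all of $H$ is hired in the first step, then

$$\Gamma\le K+(\kappa-1)V\le(\kappa+\epsilon)V .$$

Otherwise, condition on the history up to the draw of $X$. Whatever happens later, (B4) gives $I\le y+w$. Thus $I\le(\kappa-2)(y+w)$ for both values of $\kappa$, and it suffices to prove

$$\mathbb E[\kappa V-h(R)]\ge K+(\kappa-2)(y+w). \tag{5}$$

*Contribution of $T$.* For $i\in T$, write $h_i=zv_iD/y$ with $z\ge0$. If $z\ge1$, then $i$ always accepts and contributes at least $(\kappa-1)v_i\ge\kappa p_1v_i$. If $z<1$, it accepts with probability $p_1+zp_*$ and contributes

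$$v_i\big(\kappa p_1+z(\kappa p_*-D/y)\big)\ge\kappa p_1v_i .$$

The total contribution of $T$ is therefore at least

$$\Lambda_Tp_1=(\kappa-1)y-\Lambda_T\big(1-\tfrac1\kappa-p_1\big). \tag{6}$$

*Contribution of $a$ and its backup.* Since $c_a\le B_j$, we have $h_a\ge\xi$. Write $h_a=\xi+zD$ with $z\ge0$. If $z\ge1$, then $a$ always accepts and contributes at least $(\kappa-1)x\ge x+(\kappa-2)w$.

If $z<1$, then $a$ accepts with probability $p_0+zp_*$. When it refuses, the backup contributes at least $(\kappa-1)w$. The expected contribution is at least

$$(\kappa-1)w+\Lambda_a(p_0+zp_*)-\xi-zD\ \ge\ (\kappa-1)w+\Lambda_ap_0-\xi .$$

Moreover,

$$(\kappa-1)w+\Lambda_a/\kappa=x+(\kappa-1)^2w/\kappa\ge x+(\kappa-2)w .$$

So for every $z\ge0$, the contribution is at least

$$x+(\kappa-2)w-\xi-\Lambda_a\big(\tfrac1\kappa-p_0\big). \tag{7}$$

Adding (6) and (7) and using (4), we obtain

$$x+(\kappa-1)y+(\kappa-2)w-\xi-D=K+(\kappa-2)(y+w),$$

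which proves (5). ∎

## VI. Conclusion

The CARE problem with separate budgets admits constant approximation ratios, independent of the number of requesters, the group limits and the spread of reputations. The ratio 2 for equal reputations is optimal, and the randomized ratio $2+\epsilon$ for non-binding limits is optimal up to $\epsilon$. The best constants in the general case remain open. They lie between 2 and 3 for randomized mechanisms, and between $1+\sqrt2$ and $10/3$ for deterministic ones. Our guarantees concern total reputation, and we have not evaluated model accuracy experimentally.

## References

[1] X. Liu, H. Chan, M. Li, X. Zeng, C. Fu and W. Wu, "CARE: Compatibility-aware incentive mechanisms for federated learning with budgeted requesters," *INFOCOM*, 2025. arXiv:2504.15847.

[2] Y. Singer, "Budget feasible mechanisms," *FOCS*, 2010.

[3] N. Chen, N. Gravin and P. Lu, "On the approximability of budget feasible mechanisms," *SODA*, 2011.

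[4] N. Gravin, Y. Jin, P. Lu and C. Zhang, "Optimal budget-feasible mechanisms for additive valuations," *ACM Transactions on Economics and Computation*, 8(4), 2020.

[5] S. Leonardi, G. Monaco, P. Sankowski and Q. Zhang, "Budget feasible mechanisms on matroids," *IPCO*, 2017.

[6] K. Han and P. Lu, "Improved budget-feasible mechanisms for submodular valuations: Beating 4 deterministically in linear time," arXiv:2612.47310, 2026.

[7] W. Wu, X. Liu and M. Li, "Budget-feasible procurement mechanisms in two-sided markets," *IJCAI*, 2018.

[8] X. Liu, C. Fu, W. Wu, M. Li, W. Wang, V. Chau and J. Luo, "Budget-feasible mechanisms in two-sided crowdsensing markets: Truthfulness, fairness, and efficiency," *IEEE Transactions on Mobile Computing*.

[9] P. Milgrom and I. Segal, "Clock auctions and radio spectrum reallocation," *Journal of Political Economy*, 128(1), 2020.

[10] E. Balkanski, P. Garimidi, V. Gkatzelis, D. Schoepflin and X. Tan, "Deterministic budget-feasible clock auctions," *SODA*, 2022.

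[11] G. Demange, D. Gale and M. Sotomayor, "Multi-item auctions," *Journal of Political Economy*, 94(4), 1986.

[12] A. Biswas and S. Barman, "Fair division under cardinality constraints," *IJCAI*, 2018.

[13] J. Edmonds and R. M. Karp, "Theoretical improvements in algorithmic efficiency for network flow problems," *Journal of the ACM*, 19(2), 1972.
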